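# The Min WIP function of production lines and flow networks: threshold polygons under lookahead, and the price of doing without it

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimum WIP (Work-in-Process) needed to sustain a given throughput in a first-in-first-out production line whose controller can read the processing times of jobs awaiting release. The number of stations and the buffer sizes are arbitrary. The processing times need only be stationary and ergodic, with finite means. If $g(b)$ is the expected makespan of $b$ jobs, the minimum WIP at any throughput $\mu$ below capacity is exactly $\max_{b\ge1}\{\mu g(b)-b+1\}$. We show that (a) such lines satisfy the Threshold Property of Niño-Mora (1998), with repeated vertices allowed, and the $b$th vertex is attained by an explicit rule that looks $b$ jobs ahead; (b) a policy with no lookahead can always secure the fraction $2-\sqrt2$ of the optimal throughput without using more WIP, and this constant is best possible; (c) for independent processing times with bounded normalized moments of some order above two, a constant WIP cap attains a fraction of the optimal throughput that tends to one as WIP grows, uniformly over all lines; (d) the Threshold Property also holds under lookahead in every single-commodity network with controllable routing and exogenous random capacities, for both the time-discounted and the stationary time-average criteria.

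**Key words.** Throughput-WIP trade-off, release control, threshold optimality, achievable performance region, CONWIP, prophet inequality, flows over time.

## 1 Introduction

How little inventory can a production system carry while delivering a prescribed output rate? How far from that minimum is a policy that simply caps the WIP? Niño-Mora (1998) answered such questions for the birth-death queue of Chen and Yao (1990). He showed that optimizing its throughput-WIP performance is a linear programming (LP) problem over a *threshold polygon*, whose vertices are attained by threshold policies. This gives an exact formula for the *Min WIP function*. The approach was later developed into a theory of index policies (Niño-Mora (2002)).

Much less is known for systems with several stations. With exponential processing times, optimal policies have monotonicity properties (Weber and Stidham (1987)). They must generally be computed numerically even for two stations (Veatch and Wein (1994)), and recent work on larger systems solves Brownian approximations numerically (Ata and Li (2026)). The constant WIP cap, or CONWIP (Spearman, Woodruff and Hopp (1990)), is supported by comparisons within restricted classes: policies that observe only the total population (Lazar (1983)), and Poisson release (Spearman and Zazanis (1992)). For a single queue, Spencer, Sudan and Xu (2014) showed that information about the future can change the trade-off substantially, and gave a lookahead policy that is optimal in heavy traffic.

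In this paper we show that lookahead makes the problem exactly solvable, for any number of stations and without Markov assumptions. The information required is of a kind often available in manufacturing: the work content of the next few orders in the backlog. The solution is again a threshold polygon, whose critical costs are the reciprocals of expected batch makespans. The integer threshold now measures how far ahead the controller looks.

The polygon also constrains every policy without lookahead. We do not solve that problem exactly. We find the exact worst-case loss from having no lookahead, and we prove under a moment condition that WIP caps are asymptotically optimal among *all* release policies.

Several ingredients are classical. Path-crossing inequalities are standard in percolation (see Alm and Wierman (1999)). The use of such inequalities to solve transportation LPs goes back to Hoffman (1963). Baccelli, Borovkov and Mairesse (2000) related flow times to a Legendre transform of makespans, in the limit of infinitely many stations under exogenous input. Our network construction is a form of the lexicographically maximal flows of Minieka (1973) and Megiddo (1974). To our knowledge, the exact trade-off formulas in random environments, the finite-lookahead policies attaining them, and results (b) and (c) are new.

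The paper is organized as follows. Section 2 recalls the LP framework. Section 3 describes the line model, and Section 4 states the main results for it. Sections 5 and 6 prove the Threshold Property. Section 7 treats policies without lookahead, and Section 8 treats flow networks. Appendix A shows that the constant $2-\sqrt2$ cannot be improved.

## 2 The LP framework

Consider a system in which each policy $u\in\mathcal U$ has a throughput-WIP pair $(\mu^u,L^u)\ge\mathbf 0$, and the control problem

$$\max\{\mu^u-c\,L^u:u\in\mathcal U\},\qquad c>0. \tag{1}$$

We are given policies indexed by $b=0,1,\dots$, with pairs $(\mu^b,L^b)$ and $L^0=0$.

**Definition 1 (Threshold Property)** The *Threshold Property* holds if there are numbers $c^1>c^2>\cdots\to0$ and $d^1,d^2,\dots$ such that, for each $b\ge1$:

(i) $\mu^u-c^bL^u\le d^b$ for all $u\in\mathcal U$;

(ii) equality holds for policies $b-1$ and $b$.

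This is the property introduced by Niño-Mora (1998), except that we allow consecutive pairs to coincide. We recall his consequences of it.

**Lemma 1 (Diminishing Returns and Threshold Optimality)** *Under the Threshold Property:*

(a) *$\mu^b$ and $L^b$ are nondecreasing, and $\mu^b-\mu^{b-1}=c^b(L^b-L^{b-1})$;*

(b) *policy $b^*(c)=\min\{b\ge0:c^{b+1}\le c\}$ solves (1).*

**Proof** The identity in (a) follows from (ii). Constraint $b+1$ holds for policy $b-1$ and is tight for policy $b$. Hence $(c^b-c^{b+1})(L^b-L^{b-1})\ge0$, which gives monotonicity.

If $b^*\ge1$, then $c$ is a convex combination of $c^{b^*}$ and $c^{b^*+1}$, and both constraints are tight for policy $b^*$. If $b^*=0$, then $\mu^u-cL^u\le\mu^u-c^1L^u\le d^1=\mu^0$. □

## 3 Model: Release control of a production line

### Model description

Jobs $k=1,2,\dots$ visit single-server stations $1,\dots,n$ in this order, without overtaking. The buffer between two consecutive stations has any capacity in $\{0,1,\dots,\infty\}$. A finished job that finds no room downstream blocks its station. Stations work whenever they can, and the line starts empty.

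Job $k$ requires time $S_i(k)\ge0$ at station $i$. We write $S_i=S_i(1)$.

**Assumption 1** *The vectors $(S_1(k),\dots,S_n(k))$, $k\ge1$, form a stationary ergodic sequence, with $0<\sum_iE\,S_i<\infty$.*

A *policy* is any sequence of random release times $0\le a(1)\le a(2)\le\cdots$. These may depend on all processing times and on independent randomization. A released job waits in front of station 1 if necessary. It counts as WIP until its completion time $x(k)$.

### Performance measures

The mean time between completions and the mean flow time of policy $u$ are

$$\tau^u=\limsup_{K\to\infty}\frac{E\,x(K)}K,\qquad W^u=\limsup_{K\to\infty}\frac1K\sum_{k=1}^KE\,[x(k)-a(k)].$$

We set $\mu^u=1/\tau^u$ and $L^u=\mu^uW^u$. By Little's law, these are the usual throughput and time-average WIP whenever the system reaches an ergodic steady state. The class $\mathcal U$ consists of all policies with $\tau^u,W^u<\infty$, together with *policy $0$*, which releases nothing and has pair $(0,0)$.

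A policy has *lookahead $h$* if each $a(j+1)$ is determined by the processing times of jobs $1,\dots,j+h$. A policy is *blind* if, for every $t$, its releases before time $t$ are determined by its randomization and the processing times of operations begun before $t$. An example is the *WIP cap* $w$, defined by $a(k)=x(k-w)$, with $x(k)=0$ for $k\le0$.

### Threshold policies

For $j\le k$, let $G(j,k)$ be the makespan of jobs $j,\dots,k$ when they are released together into an empty line. Let

$$g(b)=E\,G(1,b),\qquad b\ge1.$$

For $b\ge1$, the *$b$-threshold policy* sets $a(1)=0$ and

$$a(j+1)-a(j)=G(j,j+b)-G(j+1,j+b). \tag{2}$$

Thus the pause after releasing a job equals the amount by which that job would lengthen the makespan of the next $b$ jobs. This policy has lookahead $b$, and it uses no knowledge of the probability law.

## 4 Model analysis via the Threshold Property

We shall see in Section 5 that $g$ is increasing and concave. The *capacity* of the line is $\mu^\infty=\lim_b b/g(b)$.

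**Theorem 1 (Threshold Property and Min WIP Characterization)** *Suppose Assumption 1 holds.*

(a) *Every policy $u\in\mathcal U$ satisfies*

$$\mu^u g(b)-L^u\le b-1,\qquad b\ge1. \tag{3}$$

*The Threshold Property holds with $c^b=1/g(b)$ and $d^b=(b-1)/g(b)$. For $b\ge1$,*

$$\mu^b=\frac1{g(b+1)-g(b)},\qquad L^b=\mu^bg(b)-b+1.$$

(b) *No policy has throughput above $\mu^\infty$. For $0<\mu<\mu^\infty$,*

$$L_{\min}(\mu):=\min\{L^u:\mu^u=\mu\}=\max_{b\ge1}\,\{\mu\,g(b)-b+1\}. \tag{4}$$

*If $0<\mu\le\mu^h$, then (4) holds and the minimum is attained with lookahead $h$.*

(c) *Rule (2) is essentially the only way to attain its pair. If $(\mu^u,L^u)=(\mu^b,L^b)$ with $b\ge1$, then the release times of $u$ satisfy*

$$\frac1K\sum_{j=1}^KE\,\big|a(j+1)-a(j)-G(j,j+b)+G(j+1,j+b)\big|\to0 .$$

The proof is given in Section 6. Lemma 1 now solves the control problem.

**Corollary 1 (Threshold Optimality)** *Under Assumption 1, problem (1) is solved by the threshold policy with $b=\min\{b\ge0:g(b+1)\ge1/c\}$.*

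Near capacity the optimal threshold may be large. A lookahead proportional to the WIP is always nearly as good.

**Corollary 2 (Short Lookahead)** *Under Assumption 1, let $(\mu,L)$ be the pair of any policy, and let $h\ge1$. Some policy with lookahead $h$ has WIP at most $L$ and throughput at least $\mu h/(h+L)$.*

**Proof** If $\mu\le\mu^h$, use Theorem 1(b), or policy 0 when $\mu=0$. Otherwise use the $h$-threshold policy. By (3), $L^h\le\mu g(h)-h+1\le L$. By concavity of $g$ and (3), $h/\mu^h\le g(h+1)\le(h+L)/\mu$. □

The next two results concern blind policies. They are proven in Section 7 and Appendix A.

**Theorem 2 (Price of Having No Lookahead)**

(a) *Under Assumption 1, let $(\mu,L)$ be the pair of any policy. Some blind policy has WIP at most $L$ and throughput at least $(2-\sqrt2)\mu$.*

(b) *For every $\varepsilon>0$ there are a line with independent bounded processing times, and a policy for it with pair $(\mu,L)$, $\mu>0$, such that every blind policy with WIP at most $L$ has throughput at most $(2-\sqrt2+\varepsilon)\mu$.*

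**Theorem 3 (Near-optimality of WIP Caps)** *Suppose Assumption 1 holds and all the $S_i(k)$ are independent. Let $(\mu,L)$, $\mu>0$, be the pair of any policy. Let $w\ge L$ be an integer, and let $\mu_{\rm cap}(w)$ be the throughput of WIP cap $w$.*

(a) *For every $s>0$ with $\mu s\log(4w)\le w$,*

$$\frac{\mu}{\mu_{\rm cap}(w)}\le1+2\sqrt{\frac{\mu s\log(4w)}{w}}+\mu\sum_{i=1}^nE\,(S_i-s)^+ .$$

(b) *Suppose $E\,S_i^p\le\kappa\,(E\,S_i)^p$ for all $i$, where $p>2$. If $w$ exceeds a constant depending only on $p$, then*

$$\frac{\mu}{\mu_{\rm cap}(w)}\le1+\Big(\kappa+2\sqrt{\log(4w)}\Big)\,w^{-(p-2)/(2p-1)} .$$

**Remarks:**

1. The bound in Theorem 3(b) does not involve the number of stations, the buffer sizes, the balance of the line or its load. One may take $w=\lceil L\rceil$, so the cap uses less than one job more than the policy it is compared with.
2. Since $L^1=\mu^1g(1)$, the first vertex is no-wait operation. For two unit-rate exponential stations, $g(1)=2$ and $g(2)=7/2$. Throughput $2/3$ therefore requires WIP $4/3$, whereas a WIP cap needs $w=2$.
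3. Consider independent exponential times and infinite buffers. Then $G(1,b)$ is distributed as the largest eigenvalue of $XX^*$, where $X$ is an $n\times b$ matrix of independent centered complex Gaussians with variance $E\,S_i$ in row $i$ (see Baik, Ben Arous and Péché (2005), and Baik and Nadakuditi (2014)). Formula (4) expresses the Min WIP function through the means of these eigenvalues.

## 5 Diminishing returns of batch makespans

We first put the line in a normal form. A buffer place behaves as a station with zero processing time. When only jobs $1,\dots,K$ are considered, an infinite buffer behaves as $K$ such places. For statements about finitely many jobs we may thus assume that the line has $N$ stations and no intermediate buffers.

Let $y_0(k)$ be the time at which job $k$ enters station 1, and $y_i(k)$ the time at which it leaves station $i$. Then

$$y_0(k)=\max\{a(k),\,y_1(k-1)\},$$

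$$y_i(k)=\max\{y_{i-1}(k)+S_i(k),\ y_{i+1}(k-1)\},\qquad1\le i\le N, \tag{5}$$

where terms involving job $0$ or station $N+1$ are omitted.

Form a graph on the vertices $(i,k)$, $0\le i\le N$. It has arcs $(i-1,k)\to(i,k)$ of weight $S_i(k)$, and arcs $(i+1,k-1)\to(i,k)$ of weight $0$.

**Lemma 2 (Path Representation)** *$G(j,k)$ is the largest weight of a path from $(0,j)$ to $(N,k)$. Under any policy,*

$$x(k)=\max_{1\le j\le k}\{a(j)+G(j,k)\}. \tag{6}$$

**Proof** Let $\hat G(j,k)$ be that largest weight. Iterating (5) gives (6) with $\hat G$ in place of $G$. The path $(0,j)\to(1,j)\to(0,j+1)$ shows that $\hat G(j,k)\ge\hat G(j+1,k)$. Applying the formula to jobs $j,\dots,k$ alone, all released at time 0, therefore gives $G=\hat G$. □

For $k\ge j+1$, let

$$\delta_j(k)=G(j,k)-G(j+1,k)\ge0.$$

This is the delay that job $j$ imposes on job $k$ in a batch. It diminishes with distance, on every sample path.

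**Lemma 3 (Diminishing Returns)** *$\delta_j(k+1)\le\delta_j(k)$ for $k\ge j+1$. Moreover, $g(b+1)-g(b)$ is nonincreasing, with limit $1/\mu^\infty\ge\max_iE\,S_i>0$.*

**Proof** Give vertex $(i,l)$ the level $i+2l$. Every arc raises the level by one and changes the first coordinate by $\pm1$.

Let $P$ be an optimal path from $(0,j)$ to $(N,k+1)$, and $Q$ an optimal path from $(0,j+1)$ to $(N,k)$. Path $P$ visits every level that $Q$ visits. At each such level, subtract the first coordinate of $Q$ from that of $P$. This difference is even, and it changes by at most 2 per level. It is nonnegative where $Q$ starts and nonpositive where $Q$ ends. Hence it vanishes somewhere, and the paths share a vertex.

Exchanging their tails at that vertex gives

$$G(j,k+1)+G(j+1,k)\le G(j,k)+G(j+1,k+1),$$

which is the first claim.

By stationarity, $E\,\delta_j(j+b)=g(b+1)-g(b)$. These increments are thus nonincreasing, and they converge to $\lim_b g(b)/b$. Finally, $g(b)\ge b\,E\,S_i$ for each $i$. □

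## 6 LP value decomposition and threshold optimality

For any policy and $k\ge b$, define the slack

$$\sigma_b(k)=x(k)-a(k-b+1)-G(k-b+1,k).$$

It is nonnegative by (6).

**Proposition 1 (Value Decomposition)** *For every policy $u\ne0$ in $\mathcal U$ and every $b\ge1$,*

$$g(b)+\limsup_{K\to\infty}\frac1K\sum_{k=b}^KE\,\sigma_b(k)\ \le\ W^u+(b-1)\tau^u . \tag{7}$$

**Proof** By definition of the slacks,

$$\sum_{k=b}^K\big[G(k-b+1,k)+\sigma_b(k)\big]=\sum_{k=b}^K[x(k)-a(k)]+\sum_{k=b}^K[a(k)-a(k-b+1)].$$

The last sum telescopes to at most $(b-1)a(K)\le(b-1)x(K)$. Take expectations, divide by $K$ and let $K\to\infty$. □

The main point is that a single policy eliminates two families of slacks for all jobs at once.

**Proposition 2 (Complementary Slackness)** *Under the $b$-threshold policy, $\sigma_b(k)=\sigma_{b+1}(k)=0$ for all $k>b$, on every sample path.*

**Proof** Fix $k>b$ and put $\phi(j)=a(j)+G(j,k)$. By (2), for $1\le j<k$,

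$$\phi(j+1)-\phi(j)=\delta_j(j+b)-\delta_j(k).$$

By Lemma 3, this is nonnegative if $j\le k-b$ and nonpositive if $j\ge k-b$. The maximum in (6) is therefore attained at both $j=k-b$ and $j=k-b+1$. □

**Proof of Theorem 1**

(a) Multiplying (7) by $\mu^u$ gives (3). Policy 0 also satisfies (3), with equality for $b=1$.

Suppose all the release gaps of a policy have the same mean $\tau$, and $\sigma_b(k)=0$ for all large $k$. Then $E[x(k)-a(k)]=g(b)-(b-1)\tau$ for such $k$. The policy thus has throughput $1/\tau$, and constraint $b$ of (3) is tight for it.

By Proposition 2, this applies to the $b$-threshold policy with $\tau=g(b+1)-g(b)$, for constraints $b$ and $b+1$. By Lemma 3, $c^b=1/g(b)$ decreases strictly to 0.

(b) Dividing (3) by $b$ and letting $b\to\infty$ gives $\mu^u\le\mu^\infty$. The inequality $\ge$ in (4) is (3). Since $\mu^b\uparrow\mu^\infty$, it remains to treat $\mu^{b-1}<\mu\le\mu^b$. We construct a policy with lookahead $b$ and throughput $\mu$ for which constraint $b$ is tight.

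If $b\ge2$, take the convex combination of the release times of threshold policies $b-1$ and $b$ whose mean gap is $1/\mu$. For $k>b$, both policies attain the maximum in (6) at $j=k-b+1$, and so does their combination.

If $b=1$, add the constant $1/\mu-1/\mu^1$ to every gap of the 1-threshold policy. The maximum in (6) is still attained at $j=k$.

In both cases $\sigma_b(k)=0$ for $k>b$, as required.

(c) Constraints $b$ and $b+1$ are tight for $u$. By (7), the averages of $E\,\sigma_b(k)$ and $E\,\sigma_{b+1}(k)$ tend to 0. The expression inside the absolute value equals $\sigma_{b+1}(j+b)-\sigma_b(j+b)$. □

## 7 Release without lookahead

Constraints (3) can be read in reverse. If any policy attains $(\mu,L)$ with $\mu>0$, then the makespans of the line satisfy

$$g(\ell)\le\frac{\ell-1+L}{\mu},\qquad\ell\ge1. \tag{8}$$

We use (8) to evaluate two blind policies.

### Batch release

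**Proof of Theorem 2(a)** We may assume $\mu>0$. Consider the policy that releases $j$ jobs together, waits until the line is empty, pauses for a fixed time $\pi\ge0$, and repeats. It is blind, and

$$\tau=\frac{g(j)+\pi}j,\qquad W=\frac1j\sum_{\ell=1}^jg(\ell).$$

If $L\le1$, take $j=1$ and $\pi=1/\mu-g(1)$. The throughput is $\mu$ and the WIP is $\mu g(1)\le L$.

Otherwise put $r=L-1$ and $j=\lfloor\sqrt2\,r\rfloor+1$. Take $\pi=(j+r)/\mu-g(j)$, which is nonnegative by (8). The throughput is

$$\frac{j}{j+r}\,\mu\ \ge\ \frac{\sqrt2}{\sqrt2+1}\,\mu=(2-\sqrt2)\mu .$$

By (8), the WIP is at most $j\,(r+(j+1)/2)/(j+r)$. This is at most $r+1$ exactly when $j(j-1)\le2r(r+1)$. That inequality holds because $j(j-1)\le(\sqrt2r+1)\sqrt2r$. □

### WIP caps

We use the following inequality of Boucheron, Lugosi and Massart (2000). Let $Z\ge0$ be a function of finitely many independent variables. Suppose there are functions $Z_i$, each not depending on the $i$th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then

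$$\log E\,e^{\lambda Z}\le(e^\lambda-1)E\,Z,\qquad\lambda>0. \tag{9}$$

**Proof of Theorem 3**

(a) Under the cap, (6) becomes $x(k)=\max_j\{x(j-w)+G(j,k)\}$. Iterating this shows that $x(K)$ is the maximum of $\sum_{m=1}^qG(j_m,k_m)$ over *chains* satisfying

$$k_1=K,\qquad 1\le j_m\le k_m,\qquad k_{m+1}=j_m-w,\qquad j_q\le w.$$

The job intervals $[j_m,k_m]$ of a chain are disjoint. A chain is determined by the integers $t_m=k_m-j_m+w\ge w$, and $\sum_mt_m\le K+w$.

Let $G'$ and $x'$ be defined in the same way from the truncated times $\min\{S_i(k),s\}$. Each processing time occurs at most once along a chain, so

$$x(K)\le x'(K)+\sum_{k\le K}\sum_i(S_i(k)-s)^+. \tag{10}$$

The variable $Z=G'(j_m,k_m)/s$ satisfies the hypotheses of (9), where $Z_i$ is obtained by setting one processing time to zero. Indeed, fix an optimal path. Setting a time to zero does not change $G'$ if that time is off the path, and otherwise lowers $G'$ by at most that time.

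Put $\nu=\mu s$. By (8) and $L\le w$, we have $E\,Z\le t_m/\nu$. By (9) and independence, every chain satisfies

$$E\exp\Big(\frac\lambda s\sum_mG'(j_m,k_m)\Big)\le\exp\Big(\frac{e^\lambda-1}\nu\sum_mt_m\Big).$$

Let $\rho=\log(4w)/w$. Since $\rho\ge1/w$, we have $1-e^{-\rho}\ge1/(2w)$, and hence $\sum_{t\ge w}e^{-\rho t}\le1/2$. The sum of $\exp(-\rho\sum_mt_m)$ over all chains is thus at most $\sum_{q\ge1}2^{-q}=1$. Bounding the maximum over chains by the sum, we obtain

$$E\,e^{\lambda x'(K)/s}\le\exp\Big[\Big(\frac{e^\lambda-1}\nu+\rho\Big)(K+w)\Big].$$

Jensen's inequality and (10) now give

$$\frac\mu{\mu_{\rm cap}(w)}\le\frac{e^\lambda-1}\lambda+\frac{\nu\rho}\lambda+\mu\sum_iE(S_i-s)^+ .$$

Take $\lambda=\sqrt{\nu\rho}\le1$, and use $e^\lambda-1\le\lambda+\lambda^2$.

(b) By Lemma 3 and Theorem 1, $\mu E\,S_i\le1$ and $\mu\sum_iE\,S_i=\mu g(1)\le w$. Therefore

$$\mu\sum_iE(S_i-s)^+\le\frac{\kappa\mu}{s^{p-1}}\sum_i(E\,S_i)^p\le\frac{\kappa w}{\nu^{p-1}} .$$

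Choose $s$ so that $\nu=w^{3/(2p-1)}$. Then both $w/\nu^{p-1}$ and $\sqrt{\nu/w}$ equal $w^{-(p-2)/(2p-1)}$. The condition $\nu\log(4w)\le w$ of part (a) holds once $w$ exceeds a constant depending only on $p$. □

## 8 Flow networks: the time-discounted and time-average cases

So far, randomness has been attached to jobs. We now attach it to time, as is natural for exogenous arrivals, machine outages and fluctuating links. The serial structure can then be dropped.

### Model description

Time is slotted. A finite directed graph has an input node, which no arc enters, and an output node, which no arc leaves. Arc $e$ has an integer transit time $\ell_e\ge0$, and it can accept at most $\kappa_e(t)\in[0,\infty]$ units in slot $t\ge1$. Storage at a node is a loop with transit time 1. The capacities are random and unaffected by the policy. Their sum $\Lambda(t)$ over the arcs leaving the input is finite. We set all capacities to zero for $t\le0$.

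The *time-expanded graph* has nodes $(v,t)$. For each arc $e=(v,v')$ it has arcs $(v,t)\to(v',t+\ell_e)$ of capacity $\kappa_e(t)$. Copies of the input and output are called *terminals*.

A policy is a random finite-valued flow in this graph that respects the capacities and is conserved at nonterminal nodes. It therefore chooses admissions, routes and timing. Let $A(t)$ and $D(t)$ be its cumulative input and output through slot $t$. The WIP is $A(t)-D(t)$.

In the *time-discounted* case, we fix $0<\gamma<1$, assume $\sum_t\gamma^tE\,\Lambda(t)<\infty$, and set

$$\mu^u=(1-\gamma)\sum_{t\ge1}\gamma^tE[D(t)-D(t-1)],\qquad L^u=(1-\gamma)\sum_{t\ge1}\gamma^tE[A(t)-D(t)].$$

In the *time-average* case, we assume that the capacity process is stationary for $t\ge1$ with $E\,\Lambda(1)<\infty$, and set

$$\mu^u=\liminf_{T\to\infty}\frac{E\,D(T)}T,\qquad L^u=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE[A(t)-D(t)].$$

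Let $F(s,t)$ be the largest amount that can both enter and leave the network within slots $s,\dots,t$, with $F(t+1,t)=0$. In the time-average case, let $f(b)=E\,F(1,b)$.

**Theorem 4 (Threshold Property for Networks)**

(a) *For each $b\ge0$ there is a policy, the $b$-threshold policy, such that on every sample path and for all $t$,*

$$D(t)-A(t-b)=F(t-b+1,t),\qquad D(t)-A(t-b-1)=F(t-b,t). \tag{11}$$

*Its decisions in slot $t$ depend only on the capacities in slots $t-b,\dots,t+b$. In slot $t$ it admits the amount $F(t,t+b)-F(t+1,t+b)$.*

(b) *In the time-discounted case, these policies satisfy the Threshold Property with $c^b=\gamma^b(1-\gamma)/(1-\gamma^b)$.*

(c) *In the time-average case, they satisfy it with $c^b=1/b$. Moreover, $\mu^b=f(b+1)-f(b)$, and for $0\le\mu<\sup_b\mu^b$,*

$$L_{\min}(\mu)=\max_{b\ge0}\,\{b\mu-f(b)\}. \tag{12}$$

**Proof** Write $\kappa(X,Y)$ for the total capacity of the arcs from node set $X$ to node set $Y$, and let $\operatorname{cap}(C)=\kappa(C,C^c)$.

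For $s\le t+1$, an *$(s,t)$-cut* is a node set that contains every node after slot $t$ and no node before slot $s$, and that within slots $s,\dots,t$ contains all inputs and no outputs. By the max-flow min-cut theorem, the least capacity of an $(s,t)$-cut is $F(s,t)<\infty$.

By flow conservation, the net flow out of any $(s,t)$-cut is $D(t)-A(s-1)$. Hence every policy satisfies

$$D(t)-A(t-b)\le F(t-b+1,t),\qquad b\ge0. \tag{13}$$

(a) *Nested cuts.* Cut capacity is submodular, so there is a smallest minimum $(s,t)$-cut, $C(s,t)$. Let $s\le s'$ and $t\le t'$, and put $C=C(s,t)$, $C'=C(s',t')$. Then $C\cup C'$ is an $(s,t)$-cut and $C\cap C'$ is an $(s',t')$-cut. Since

$$\operatorname{cap}(C\cup C')+\operatorname{cap}(C\cap C')\le\operatorname{cap}(C)+\operatorname{cap}(C'),$$

the cut $C\cap C'$ is minimum. Thus $C'\subseteq C$.

We obtain a decreasing chain

$$\cdots\supseteq C(s,s+b-1)\supseteq C(s,s+b)\supseteq C(s+1,s+b)\supseteq\cdots .$$

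The differences of consecutive cuts partition the nodes into finite *layers*. Each of the two layers displayed lies within slots $s,\dots,s+b$ and contains exactly one terminal.

*Flow between layers.* Saturate every arc that leaves a cut of the chain, and put zero flow on every arc that enters one. This defines the flow on all arcs joining different layers.

*Flow within a layer.* Let $U=C\setminus C'$ be a layer, with terminal $z$. Define supplies

$$\beta(v)=\kappa(C',\{v\})-\kappa(\{v\},C^c)+1\{v=z\}\,[\operatorname{cap}(C)-\operatorname{cap}(C')],\qquad v\in U.$$

A flow within $U$ whose net outflows are $\beta$ restores conservation at the nonterminal nodes. By Gale's (1957) theorem, such a flow exists if $\beta(U)=0$ and $\beta(X)\le\kappa(X,U\setminus X)$ for all $X\subseteq U$. Counting arcs gives

$$\kappa(X,U\setminus X)-\beta(X)=\begin{cases}\operatorname{cap}(C'\cup X)-\operatorname{cap}(C'),&z\notin X,\\ \operatorname{cap}(C'\cup X)-\operatorname{cap}(C),&z\in X.\end{cases}$$

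Taking $X=U$ shows that $\beta(U)=0$.

In the first case $C'\cup X$ contains the same terminals as $C'$, and in the second the same terminals as $C$. It therefore separates the inputs from the outputs of the corresponding window. Its capacity is at least the maximum flow of that window, so both expressions are nonnegative.

The resulting flow is feasible, and its net value across each cut of the chain equals the capacity of that cut. This is (11). Subtracting the two identities gives the admission formula.

To fix the choice, take the lexicographically smallest solution in each layer. The flows on arcs out of the nodes of either displayed layer then depend only on the capacities in slots $s,\dots,s+b$. This proves the claim on lookahead.

(b) For $b\ge1$, multiply (13) by $(1-\gamma)\gamma^t$, sum over $t$ and take expectations:

$$\frac{1-\gamma^b}{1-\gamma}\,\mu^u-\gamma^bL^u\le(1-\gamma)\sum_{t\ge1}\gamma^tE\,F(t-b+1,t).$$

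By (11), equality holds for policies $b-1$ and $b$, and $L^0=0$. Dividing by the coefficient of $\mu^u$ gives the stated $c^b$.

(c) For $b\ge1$,

$$\sum_{t=1}^{T+b}[D(t)-A(t-b)]\ \ge\ b\,D(T)-\sum_{t=1}^T[A(t)-D(t)].$$

With (13), this gives $b\mu^u-L^u\le f(b)$.

Under the $b$-threshold policy, the expected admission per slot is $f(b+1)-f(b)$. By (11), the expected WIP in each slot $t\ge b$ is $b[f(b+1)-f(b)]-f(b)$. Hence $\mu^b=f(b+1)-f(b)$ and

$$L^b=b\mu^b-f(b)=(b+1)\mu^b-f(b+1).$$

This proves the Threshold Property. Convex combinations of consecutive threshold flows, or of the 0-threshold flow and the zero flow, attain (12). □

**Remarks:**

1. The critical costs in Theorem 4 depend neither on the network nor on the law of its capacities. The optimal threshold is determined by $c$ and the discount factor alone.
2. For constant capacities, Ford and Fulkerson (1958) showed that $f(b)$ is the maximum of $b\mu-L$ over static flows, where $L$ is the amount in transit. Theorem 4(c) shows that this duality survives in every stationary random environment, with threshold policies in the role of static flows.
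3. Consider a single queue with unlimited storage, in which each slot offers one arrival or one service. The $b$-threshold policy admits an arrival exactly when, at some point in the next $b$ slots, the services offered since that arrival outnumber the arrivals offered. This is the slotted form of the finite-window rule of Spencer, Sudan and Xu (2014), who proved heavy-traffic optimality in the Markovian case. Theorem 4 shows that the slotted rule exactly minimizes WIP at its own throughput, for every window length and every stationary law.

## A Sharpness of the constant $2-\sqrt2$

**Proof of Theorem 2(b)** Fix an integer $M\ge1$, put $n=M^2$, and let $R$ be large. The line has infinite buffers. It consists of $n$ stations with processing time 1, followed by a last station. There, job $k$ takes time $RZ_k$, where the $Z_k$ are independent Bernoulli variables with mean $M/R$.

*With lookahead.* A batch of $b$ jobs clears the first $n$ stations by time $n+b-1$. Hence $g(b)\le n+b-1+Mb$, and $\mu^\infty\ge1/(M+1)$. Put $\mu=1/(M+2)$. By Theorem 1(b), some policy attains throughput $\mu$ with WIP

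$$L\le\frac{n+M}{M+2}\le M.$$

*Without lookahead.* Fix a blind policy $u\neq 0$, and consider jobs $1,\dots,K$. Let $\Phi$ be their total flow time. Put

$$J_k=[a(k),a(k)+n),\qquad N_k=\#\{k':k\le k'\le K,\ a(k')<a(k)+n\}.$$

The last operation of job $k$ cannot begin before $a(k)+n$. Changing $Z_k$ alone therefore does not change $N_k$, so these two variables are independent.

If $Z_k=1$, let $I_k$ be the time interval of that operation. It has length $R$ and ends at $x(k)$. These intervals do not overlap.

Each of the $N_k$ jobs is present throughout $I_k$. Each job $k'$ is also present throughout $J_{k'}$, which covers at most $n$ time units of $I_k$. Thus

$$\Phi\ge nK+(R-n)\sum_kZ_kN_k. \tag{14}$$

Split the jobs into consecutive groups with *leaders* $k_1=1$ and $k_{m+1}=k_m+N_{k_m}$. Let $\Gamma$ be the number of groups, and $q_1,\dots,q_\Gamma$ their sizes. The $i$th job of a group of size $q$ has $N_k\ge q-i+1$. Hence

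$$\sum_kN_k\ge\frac12\sum_mq_m^2. \tag{15}$$

The intervals $J_{k_m}$ of the leaders are disjoint. We next count the leaders $k'$ for which $J_{k'}$ meets some $I_k$. This can happen only if $k<k'$, and then $x(k')\ge x(k)$.

Put $H=\sqrt R$. For each $I_k$, at most $H/n+1$ of these leaders are released after time $x(k)-H$. All the others have flow time at least $H$, and there are at most $\Phi/H$ such jobs in total.

The intervals of the remaining leaders, together with the $I_k$, do not overlap and lie in $[0,x(K)]$. Therefore

$$x(K)\ge(R-H-n)\sum_kZ_k+n\Gamma-\frac{n\Phi}H. \tag{16}$$

Let $\eta=(H+n)/R$, and take $R$ large enough that $\eta<1$. Combining (14)–(16), and using the independence of $Z_k$ and $N_k$, we get

$$\Big(1+\frac{M^3}H\Big)E\,\Phi+M\,E\,x(K)\ \ge\ (1-\eta)\Big[2M^2K+M\,E\sum_{m=1}^\Gamma\Big(\frac{q_m^2}2+M^2\Big)\Big].$$

Now $q^2/2+M^2\ge\sqrt2\,Mq$ and $\sum_mq_m=K$. Dividing by $K$ and letting $K\to\infty$ gives

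$$\Big(1+\frac{M^3}H\Big)W^u+M\tau^u\ge(1-\eta)(2+\sqrt2)M^2 .$$

If $L^u\le L$, then $W^u\le M\tau^u$, and so

$$\frac{\mu^u}\mu\le\frac{(M+2)\,(2+M^3/\sqrt R)}{(1-\eta)(2+\sqrt2)\,M}.$$

Letting first $R\to\infty$ and then $M\to\infty$, the right-hand side tends to $2/(2+\sqrt2)=2-\sqrt2$. □

## References

[1] Alm, S.E. and J.C. Wierman (1999). Inequalities for means of restricted first-passage times in percolation theory. *Combin. Probab. Comput.* **8** 307–315.

[2] Ata, B. and C. Li (2026). Dynamic control of a make-to-order manufacturing system under throughput time constraints: An effective computational method in the high-dimensional case. arXiv:2610.24096.

[3] Baccelli, F., A. Borovkov and J. Mairesse (2000). Asymptotic results on infinite tandem queueing networks. *Probab. Theory Related Fields* **118** 365–405.

[4] Baik, J., G. Ben Arous and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33** 1643–1697.

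[5] Baik, J. and R.R. Nadakuditi (2014). Batch latency analysis and phase transitions for a tandem of queues with exponentially distributed service times. arXiv:1403.2400.

[6] Boucheron, S., G. Lugosi and P. Massart (2000). A sharp concentration inequality with applications. *Random Structures Algorithms* **16** 277–292.

[7] Chen, H. and D.D. Yao (1990). Optimal intensity control of a queueing system with state-dependent capacity limit. *IEEE Trans. Automat. Control* **35** 459–464.

[8] Ford, L.R. and D.R. Fulkerson (1958). Constructing maximal dynamic flows from static flows. *Oper. Res.* **6** 419–433.

[9] Gale, D. (1957). A theorem on flows in networks. *Pacific J. Math.* **7** 1073–1082.

[10] Hoffman, A.J. (1963). On simple linear programming problems. *Proc. Sympos. Pure Math.* **7** 317–327.

[11] Lazar, A.A. (1983). Optimal flow control of a class of queueing networks in equilibrium. *IEEE Trans. Automat. Control* **28** 1001–1007.

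[12] Megiddo, N. (1974). Optimal flows in networks with multiple sources and sinks. *Math. Programming* **7** 97–107.

[13] Minieka, E. (1973). Maximal, lexicographic, and dynamic network flows. *Oper. Res.* **21** 517–527.

[14] Niño-Mora, J. (1998). On the throughput-WIP trade-off in queueing systems, diminishing returns and the Threshold Property: A linear programming approach. Economics Working Paper 276, Universitat Pompeu Fabra.

[15] Niño-Mora, J. (2002). Dynamic allocation indices for restless projects and queueing admission control: a polyhedral approach. *Math. Program.* **93** 361–413.

[16] Spearman, M.L., D.L. Woodruff and W.J. Hopp (1990). CONWIP: a pull alternative to kanban. *Internat. J. Production Res.* **28** 879–894.

[17] Spearman, M.L. and M.A. Zazanis (1992). Push and pull production systems: issues and comparisons. *Oper. Res.* **40** 521–532.

[18] Spencer, J., M. Sudan and K. Xu (2014). Queuing with future information. *Ann. Appl. Probab.* **24** 2091–2142.

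[19] Veatch, M.H. and L.M. Wein (1994). Optimal control of a two-station tandem production/inventory system. *Oper. Res.* **42** 337–350.

[20] Weber, R.R. and S. Stidham (1987). Optimal control of service rates in networks of queues. *Adv. Appl. Probab.* **19** 202–218.
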